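# OVERSHOOT GATES FOR ISTA: THE GREEDY CHOICE CAN STALL, AND THE BEST FIXED SCHEDULE HAS THE SILVER EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. (2020) show that the best step along an ISTA update is never shorter than the update itself, and introduce overshoot gates on that basis. We ask how much overshoot alone, with ISTA's own weights, can reduce the worst-case objective error after $d$ layers. Taking the best overshoot at every layer can destroy ISTA's guarantee: on Lasso problems with three atoms, started from zero, the error stays at a constant level for arbitrarily many layers. In contrast, an explicit input-independent schedule of overshoots, all at least one, achieves $O(d^{-p})$ with $p=\log_2(1+\sqrt2)\approx1.27$ for every smooth convex loss and convex regularizer. We prove that no input-independent nonnegative scalar schedule has a better exponent, even on the Lasso, when the worst case includes the starting point. For general smooth convex losses in dimension at least $d^2+d+1$, the order $d^{-p}$ is also optimal among input-independent entrywise gates started from zero.

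## 1 INTRODUCTION

A standard way to find a sparse code for an observation $y$ in a dictionary $A$ is to solve the Lasso,

$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda\|x\|_1. \tag{1}$$

After $d$ iterations, the iterative shrinkage thresholding algorithm (ISTA) has objective error $O(1/d)$, while FISTA uses momentum to reach $O(1/d^2)$ (Beck & Teboulle, 2009). Learned ISTA (Gregor & LeCun, 2010) treats the iterations as trainable layers.

Wu et al. (2020) add an *overshoot gate*, which stretches each update after thresholding. Their justification is their Proposition 2: for a smooth convex loss, the stretch factor that minimizes the objective is at least one. This concerns a single layer, and they leave the long-run behavior of overshoots to future work. We study that behavior for the greedy factor of their proposition and for gates that depend only on the layer.

The closest results concern step sizes. The silver schedule gives gradient descent the rate $d^{-p}$ (Altschuler & Parrilo, 2025). Bok & Altschuler (2025) extend it to proximal gradient descent by changing the step and threshold *inside* the shrinkage, which an overshoot gate cannot do. Wang et al. (2024) accelerate the relaxed proximal point method. Their result yields the exponent $p$ for quadratic losses, where ISTA is a proximal point method in another metric. That reduction is unavailable for other losses. Takabe & Wadayama (2020) report speeds close to FISTA's from Chebyshev overshoots on the Lasso.

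For gradient descent, a line of lower bounds begun by Ma & Chen (2026) shows that $p$ is optimal among fixed schedules. Jung et al. (2026) obtain the exponent $\log_2(1+\sqrt3)\approx1.45$ from a chain of Huber functions. Ye & Liu (2026) approach $p$ using two-dimensional pieces whose gradient turns along an arc, and Jeong & Hong (2026) obtain the exact order. The two bounds with exponent $p$ are stated over all smooth convex functions. On the Lasso, the nonlinearity is only a sum of one-dimensional terms, so they leave room for a faster overshoot schedule.

We make three contributions.

- **Greedy overshoot can stall.** It has no vanishing error bound in terms of the smoothness constant and the initial distance, already for three atoms (Theorem 1).
- **Fixed overshoot accelerates.** An explicit schedule with all factors at least one attains $O(d^{-p})$ for every smooth convex loss (Theorem 2).
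- **The exponent is optimal on the Lasso itself.** This holds for fixed nonnegative scalar schedules and worst-case starting points (Theorem 3). For general losses in high dimension, fixed entrywise gates do no better (Theorem 4).

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\odot$ is the entrywise product, $e_i$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. We write $s_\lambda$ for soft thresholding and put $\rho=1+\sqrt2$, so that $p=\log_2\rho$.

## 2 BACKGROUND

Let $F=f+r$, where $f$ is convex with $\gamma$-Lipschitz gradient and $r$ is closed, proper and convex. Assume that $F$ has a minimizer $x_*$, and put $F_*=F(x_*)$. The ISTA map is

$$Tx=\operatorname{prox}_{r/\gamma}\big(x-\nabla f(x)/\gamma\big).$$

For $r=\lambda\|\cdot\|_1$, the proximal map is $s_{\lambda/\gamma}$. By Lemma 2.3 of Beck & Teboulle (2009), for all $x,z$,

$$F(Tx)-F(z)\le\gamma\langle x-Tx,\,x-z\rangle-\tfrac\gamma2\|x-Tx\|^2. \tag{2}$$

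In particular, $T$ never increases $F$. With $R=\|x^{(0)}-x_*\|$, plain ISTA has error at most $\gamma R^2/(2d)$.

ISTA with overshoot gates is

$$x^{(t)}=x^{(t-1)}+o^{(t)}\odot\big(Tx^{(t-1)}-x^{(t-1)}\big),\qquad t=1,\dots,d. \tag{3}$$

A gate is *scalar* if $o^{(t)}=\eta_t\mathbf 1$. It is *greedy* if, in addition, $\eta_t$ minimizes $F(x^{(t)})$. Gates are *fixed* if they are chosen before the problem instance, including its dictionary. They may depend on $d$.

## 3 SPARSE CODING WITH GREEDY AND FIXED OVERSHOOTS

We first examine the greedy gate, then construct a fixed schedule, and finally bound all fixed schedules. The appendix contains the proofs.

### 3.1 Greedy Overshoots

From any point, a greedy layer decreases $F$ at least as much as an ISTA layer. This advantage need not survive over several layers.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there is a Lasso problem (1) with $A\in\mathbb R^{3\times3}$, $\kappa^{-1}I\preceq A^TA\prec I$ and $x_*\neq0$ on which greedy overshoot, with $\gamma=1$ and $x^{(0)}=0$, satisfies*

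$$F(x^{(d)})-F_*\ge c\,\|x_*\|^2\qquad\text{for all } d\le c\kappa.$$

On the same problems, plain ISTA has error at most $\|x_*\|^2/(2d)$. Both the height and the length of the stall are optimal up to constants. Indeed, greedy overshoot inherits ISTA's first-layer bound and its contraction of $F-F_*$ by the factor $1-1/\kappa$.

In the example, one search direction crosses a kink of the $\ell_1$ norm, beyond which the objective is almost flat. The greedy gate follows this direction for a distance of order $\sqrt\kappa$, and the return takes order $\kappa$ layers. The observation has norm of order $\sqrt\kappa$, while the solution stays bounded. A different pathology of exact line search, nonconvergence of its iterates, appears in Bolte & Pauwels (2022).

### 3.2 Fixed Overshoots

Let $d\ge2$, and let $d_0$ be the largest power of two not exceeding $d$. If $2^j$ is the largest power of two dividing $t$, set

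$$\eta_t=\begin{cases}1,& t\text{ odd or }t\ge d_0,\\[2pt] \tfrac12\big(1+3\rho^{\,j-2}\big),&\text{otherwise.}\end{cases} \tag{4}$$

For large $d$, the schedule begins approximately $1,\ 1.12,\ 1,\ 2,\ 1,\ 1.12,\ 1,\ 4.12$. Every factor is at least one.

**Theorem 2.** *For every $f,r$ as in Section 2 and every starting point, schedule (4) gives*

$$F(x^{(d)})-F_*\le\frac{\rho}{3}\,\frac{\gamma R^2}{d_0^{\,p}}\le\frac{2\gamma R^2}{d^{\,p}}.$$

Suppose also that $F(x)-F_*\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$. Repeating the schedule then reduces the distance by a factor $\varepsilon$ in $O((1+\gamma/\mu)^{1/p}\log(1/\varepsilon))$ layers.

The difficulty in Theorem 2 is that $x-Tx$ is generally not a gradient field. It obeys the usual interpolation inequalities only up to an antisymmetric term. We control that term by carrying one complex vector through the silver recursion.

### 3.3 Lower Bounds for Fixed Overshoots

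Without the $\ell_1$ term, (1) is quadratic, and Chebyshev steps attain $O(d^{-2})$. With it, the exponent of Theorem 2 cannot be improved.

**Theorem 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every $d\geq1$ and all $\eta_1,\dots,\eta_d\ge0$, there are a Lasso problem (1) with $AA^T=I$, a minimizer $x_*$, and a starting point $x^{(0)}\neq x_*$ such that, with $\gamma=1$,*

$$F(x^{(d)})-F_*\ge c_\varepsilon\,d^{-p-\varepsilon}\,\|x^{(0)}-x_*\|^2.$$

The dimension is unrestricted, and the starting point is part of the construction. The proof also shows that the silver barrier for gradient descent already holds for Huber regression.

Selecting long steps as checkpoints is due to Ma & Chen (2026). Chaining local pieces, turning the gradient, and estimating the chain recursively follow Jung et al. (2026) and Ye & Liu (2026). Our account of those two constructions is from memory, and we prove every step that we use. The new part is a turn made entirely of one-dimensional Huber terms, all inactive before and after their assigned interval. This permits an embedding in the Lasso.

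#### 3.3.1 Do Entrywise Gates Help?

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge d^2+d+1$, and fix any gates $o^{(1)},\dots,o^{(d)}\in\mathbb R^n$. There are a convex $f$ on $\mathbb R^n$ with $1$-Lipschitz gradient and a $\lambda>0$ such that $F=f+\lambda\|\cdot\|_1$ has a unique minimizer $x_*\neq0$, and (3), with $\gamma=1$ and $x^{(0)}=0$, satisfies*

$$F(x^{(d)})-F_*\ge c\,d^{-p}\|x_*\|^2.$$

We deduce this from the scalar bound of Jeong & Hong (2026). The reduction uses Tverberg's theorem in the manner of Knill et al. (2000).

## 4 CONCLUSION

Overshoot alone improves ISTA's worst-case exponent from $1$ to $\log_2(1+\sqrt2)$, and fixed schedules can go no further. Optimizing each layer separately can be much worse than using no overshoot.

Our lower bounds do not cover learned weight matrices, gates trained for one dictionary, or input-dependent gates other than the exact greedy one. We also do not know whether Theorem 3 holds with $\varepsilon=0$ or with $x^{(0)}=0$.

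## APPENDIX

## 5 PROOFS OF THE THEOREMS

We scale so that $\gamma=1$ and write $x_t$ for $x^{(t)}$. Auxiliary symbols are local to each proof.

### 5.1 Proof of Theorem 1

**The instance.** Put $b=(1,15,-16)$, $a=(1,15,0)$ and $w=(-30,2,28)$. Define $H_0$ by

$$H_0\mathbf 1=0,\qquad H_0a=\tfrac1{356}(31,13,-44),\qquad H_0w=\tfrac1{13}(-18,-4,22).$$

Its range is orthogonal to $\mathbf 1$, and

$$\langle a,H_0a\rangle=\tfrac{226}{356},\qquad\langle a,H_0w\rangle=\langle w,H_0a\rangle=-6,\qquad\langle w,H_0w\rangle=\tfrac{1148}{13}.$$

Thus $H_0$ is symmetric positive semidefinite with kernel $\mathbb R\mathbf 1$. Computing in the orthogonal basis $\mathbf 1,\ a-\frac{16}3\mathbf 1,\ w$ gives $\operatorname{tr}H_0<0.06$. The eigenvalues are distinct, because $w\perp\mathbf 1$ is not an eigenvector.

For a constant $\alpha>0$ chosen below and small $\epsilon>0$, set

$$H=H_0+\alpha\epsilon^2\mathbf 1\mathbf 1^T,\qquad2\lambda=18-287\epsilon,\qquad A=H^{1/2},\qquad y=H^{-1/2}(b+\lambda\mathbf 1).$$

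The least eigenvalue of $H$ is $1/\kappa=3\alpha\epsilon^2$. Let $q(x)=\frac12x^TH_0x-b^Tx$. Up to a constant,

$$F(x)=q(x)+\tfrac{\alpha\epsilon^2}2(\mathbf 1^Tx)^2+2\lambda\sum_i(-x_i)_+.$$

The function $q$ is invariant along $\mathbf 1$ and coercive on $\mathbf 1^\perp$, so it has a minimizer $\bar x\ge0$. Comparison with $\bar x$ gives

$$F_*\le\min q+O(\epsilon^2),\qquad\|x_*\|=O(1). \tag{5}$$

Let $g(x)=b-Hx$ and $z=x+g(x)$. Then $(Tx)_i$ is $z_i$ when $z_i\ge0$, is $0$ when $-2\lambda\le z_i\le0$, and is $z_i+2\lambda$ otherwise.

**The first two layers.** We have $T0=a$, so $x_*\neq0$. Up to $O(\epsilon^2)$, the line search gives $x_1=356a$ and $Tx_1-x_1=g(x_1)=w$.

Along this second direction, the first coordinate crosses zero at $\eta=356/30+O(\epsilon^2)<12$. Beyond that point, the derivative of $F$ is

$$-1688+\tfrac{1148}{13}\eta+60\lambda+O(\epsilon^2).$$

Hence $\eta_2=13(1+\frac{15}2\epsilon)+O(\epsilon^2)$. Substitution gives

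$$x_2=(-34,5366,364)+O(\epsilon),\qquad g(x_2)=(-12,6,6)+O(\epsilon),$$

$$Tx_2-x_2=g(x_2)+2\lambda e_1=(6-165\epsilon)\mathbf 1+13\epsilon a+O(\epsilon^2).$$

**The third layer.** For fixed $\theta>0$, the step $\theta/\epsilon$ leads into the positive orthant. As $\epsilon\to0$, the objective there tends to

$$\text{const}-1014\,\theta+\tfrac12\theta^2\big(169\cdot\tfrac{226}{356}+324\alpha\big).$$

Let $\theta_\alpha>0$ minimize this quadratic. Convexity along the line implies $\epsilon\eta_3\to\theta_\alpha$. Therefore

$$\epsilon\,\mathbf 1^Tx_3\to18\theta_\alpha,\qquad g(x_3)\to(-12,6,6)-13\theta_\alpha H_0a.$$

Different values of $\alpha$ give nonparallel limits for $g(x_3)$. Fix $\alpha$ so that this limit is not an eigenvector of $H_0$.

**The stall.** Start exact steepest descent for $\frac12x^THx-b^Tx$ at $x_3$. Define

$$u_t=\frac{g(x_t)}{\|g(x_t)\|},\qquad\nu_t=u_t^THu_t,\qquad\sigma_t=\|(H-\nu_tI)u_t\|.$$

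The step size is $1/\nu_t$, and $u_{t+1}=-(H-\nu_tI)u_t/\sigma_t$ is orthogonal to $u_t$. As in Akaike (1959),

$$\sigma_{t+1}\ge|\langle u_t,Hu_{t+1}\rangle|=\sigma_t.$$

Since $H^2\preceq H$, we get $\nu_t\ge\sigma_t^2\ge\sigma_3^2$. This is bounded away from zero as $\epsilon\to0$.

Each step multiplies $\mathbf 1^Tx_t$ by $1-1/(\kappa\nu_t)$. Thus, for a small constant $c$,

$$\mathbf 1^Tx_t\ge9\theta_\alpha/\epsilon\qquad(3\le t\le c\kappa).$$

The quadratic objective decreases, so $g(x_t)$ and the projection of $x_t$ onto $\mathbf 1^\perp$ remain bounded. Consequently, $x_t$ and $x_t+g(x_t)$ are strictly positive in this range. By convexity, these are exactly the greedy iterates for $F$.

Now (5) gives $F(x_t)-F_*\ge\frac{81}2\alpha\theta_\alpha^2-O(\epsilon^2)$. Earlier errors are at least as large, and $\|x_*\|=O(1)$. Decreasing $c$ completes the proof. ∎

### 5.2 Proof of Theorem 2

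**A two-point inequality.** For any point $x_i$, put $u_i=\nabla f(x_i)$ and $G_i=x_i-Tx_i$. Its forward-backward envelope (Stella et al., 2016) is

$$\phi_i=f(x_i)-\langle u_i,G_i\rangle+\tfrac12\|G_i\|^2+r(Tx_i).$$

Smooth convexity gives $f(x_i)\ge f(x_j)+\langle u_j,x_i-x_j\rangle+\frac12\|u_i-u_j\|^2$. Adding the subgradient inequality for $G_j-u_j\in\partial r(Tx_j)$, evaluated at $Tx_i$, yields

$$\phi_i-\phi_j-\langle G_j,x_i-x_j\rangle\ge\tfrac12\|G_i-G_j\|^2+\tfrac12\|u_i-u_j\|^2-\langle u_i-u_j,G_i\rangle.$$

Define

$$g_i=\tfrac12G_i,\qquad v_i=u_i-g_i,\qquad\zeta_i=\tfrac12(g_i+\mathrm iv_i),\qquad\psi_i=\tfrac12(\phi_i+\langle u_i,g_i\rangle).$$

For complex vectors, put $\omega(X,Y)=2\operatorname{Im}(X^*Y)$ and $q(X,Y)=\|X-Y\|^2+\omega(X,Y)$. The inequality becomes

$$Q_{ij}:=\psi_i-\psi_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ \ge\ q(\zeta_i,\zeta_j). \tag{6}$$

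**Blocks.** The iteration is $x_t=x_{t-1}-2\eta_tg_{t-1}$. The doubled schedule is generated by

$$\pi_0=(2),\qquad\pi_{k+1}=(\pi_k,\ 1+3\rho^{k-1},\ \pi_k).$$

The block $\pi_k$ has $2^{k+1}-1$ steps, with sum $H=N-1$, where $N=3\rho^k$.

For a run of this block from $x_0$ to $x_\ell$, and any reference point $x_z$, define

$$\begin{aligned}P(z)={}&H(\psi_z-\psi_\ell)-\tfrac H2\|g_z\|^2-\tfrac{HN}2\|g_\ell\|^2\\&+\tfrac12\|x_0-x_z+g_z\|^2-\tfrac12\|x_\ell-x_z+g_z\|^2.\end{aligned}$$

We prove by induction that each run has a complex vector $\beta$, independent of $z$, satisfying

$$P(z)\ge H\big[\|\zeta_z-\beta\|^2+\omega(\zeta_z-\zeta_\ell,\beta)\big]. \tag{7}$$

For $k=0$, expanding with $x_1=x_0-2g_0$ gives

$$P(z)=2Q_{z0}+3Q_{01}+Q_{10}-\|g_0-g_1\|^2.$$

Since $\|g_0-g_1\|^2\le4\|\zeta_0-\zeta_1\|^2$, inequality (6) proves (7) with $\beta=\zeta_0$.

**Joining two blocks.** Let the first copy of $\pi_k$ end at $x_m$ and the second at $x_\ell$. The intervening step is $h=1+N/\rho$, and the new sum is $H'=2H+h$. Write $P_1,P_2,P'$ for the expressions belonging to the two copies and the whole run. Then

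$$P'(z)-P_1(z)-hQ_{zm}-P_2(z)=\rho\big[P_2(m)+P_2(\ell)+(h-1)Q_{\ell m}+Q_{m\ell}\big]. \tag{8}$$

This is a form of the silver gluing identity (Altschuler & Parrilo, 2025; Grimmer et al., 2025). To check it, substitute $x_{m+1}=x_m-hg_m$ and use

$$H+h=\rho(H-h+2)=\sqrt2N. \tag{9}$$

Both sides of (8) expand to

$$\sqrt2N\Big[\psi_m-\psi_\ell+\tfrac{N-h}2\|g_m\|^2-\tfrac{N+\rho N-1}2\|g_\ell\|^2\Big].$$

Let $\beta_1,\beta_2$ be supplied by induction. Put $M=\zeta_m$ and

$$\beta=(H\beta_1+H\beta_2+hM)/H'.$$

Use (6)–(8) to bound $P'(z)$ from below, and subtract the desired right side of (7). The difference does not depend on $\zeta_z$. By (9), it is also unchanged by a common translation of all the complex vectors. Setting $\zeta_z=\zeta_\ell=0$, we find that it equals

$$\begin{aligned}&H\big[\|\beta_1\|^2+(1+\rho)\|\beta_2\|^2+\rho\|M-\beta_2\|^2-\omega(M,\beta_1-\rho\beta_2)\big]\\&\qquad+(1+\rho)h\|M\|^2-\frac{\|H\beta_1+H\beta_2+hM\|^2}{2H+h}.\end{aligned}$$

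This expression is nondecreasing in $h$, because $\|X+\tau M\|^2/(a+\tau)\le\|X\|^2/a+\tau\|M\|^2$ for $a,\tau>0$. As $h>H/\rho$, it suffices to check nonnegativity at $h=H/\rho$.

There it equals $H$ times the Hermitian form in $(\beta_1,\beta_2,M)$ with matrix

$$\begin{pmatrix}2-\sqrt2&1-\sqrt2&2\sqrt2-3-\mathrm i\\1-\sqrt2&4+\sqrt2&\sqrt2-4+\mathrm i\rho\\2\sqrt2-3+\mathrm i&\sqrt2-4-\mathrm i\rho&8-3\sqrt2\end{pmatrix}.$$

Its leading $2\times2$ block is positive definite, with determinant $3$. The Schur complement is

$$8-3\sqrt2-\tfrac13\big[(48-30\sqrt2)+(54-33\sqrt2)+(54\sqrt2-78)\big]=0.$$

The matrix is therefore positive semidefinite, which proves (7).

**The rate.** Minimizing the right side of (7) over $\beta$ gives

$$P(z)\ge-Hq(\zeta_\ell,\zeta_z)\ge-HQ_{\ell z}.$$

Choose $x_z=x_*$, so that $g_z=0$. The terms involving $\psi$ cancel, leaving

$$\|x_\ell-x_*\|^2+(N^2-1)\|g_\ell\|^2\le R^2.$$

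By (2) and the arithmetic-geometric mean inequality,

$$F(Tx_\ell)-F_*\le2\|g_\ell\|\|x_\ell-x_*\|-2\|g_\ell\|^2\le R^2/N.$$

For $d_0=2^{k+1}$, we have $x_{d_0}=Tx_\ell$ and $N=3d_0^{\,p}/\rho$. The remaining layers do not increase $F$. Finally, $d_0>d/2$ and $\rho^2/3<2$. ∎

### 5.3 Proof of Theorem 3

We select a set of long steps, build a function that exploits them, and realize its gradient dynamics on a Lasso.

#### Selecting checkpoints

Fix $\frac12\le\nu<\nu_0:=1/p$, and put $\beta=2^{(\nu_0-\nu)/2}$ and $\delta=(\beta-1)/\beta^2$. We need the following inequality, of the kind used to analyze concatenated schedules (Zhang & Jiang, 2024; Grimmer et al., 2025):

$$X^{\nu_0}+\Big(\frac{1-X}{1+X}\Big)^{\nu_0}\ge1\qquad(0\le X\le1). \tag{10}$$

The map $X\mapsto(1-X)/(1+X)$ is an involution fixing $1/\rho$, so it suffices to consider $[0,1/\rho]$. Equality holds at both endpoints. The derivative of the left side has the sign of

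$$\chi(X)=(1-\nu_0)\log\frac{1-X}X+(1+\nu_0)\log(1+X)-\log2.$$

Here $\chi(0+)=\infty$ and $\chi(1/\rho)=0$. Moreover, $\chi'$ has the sign of $(1+\nu_0)X(1-X)-(1-\nu_0)(1+X)$. This concave quadratic is negative at $0$ and positive at $1/\rho$. Hence the left side of (10) first rises and then falls, which proves (10).

Consider a list $w_0,k_1,w_1,\dots,k_d,w_d$, with $w_j>0$, $k_j\ge0$, and total sum $S$. Deleting the entries $k_j$ with $j\in J$ cuts it into pieces with sums $m_0,\dots,m_{|J|}$. Define

$$V(J)=\frac{\prod_{j\in J}(k_j/\beta)}{\prod_im_i}.$$

Call the list *stable* if $V(J)\le V(\varnothing)=1/S$ for every $J$. Call $J$ *tight* if equality holds.

**Lemma 1.** *Every stable list satisfies $S^\nu+\delta\sum_jk_j^\nu\le\sum_jw_j^\nu$.*

*Proof.* The case $d=0$ is immediate. For $d=1$, scale to $S=1$, and call the two weights $x\le y$. Then $x\le\frac12$, and stability gives $k_1\le\beta xy$. Thus $1\le\beta x+y+\beta xy$. By (10),

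$$1\le(\beta x)^{\nu_0}+y^{\nu_0}\le x^\nu/\beta+y^\nu.$$

Adding $\delta k_1^\nu\le(1-1/\beta)x^\nu$ proves this case.

For $d\ge2$, use induction and fix the $w_j$. Stability bounds each $k_j$ by $\beta$ times the sum to its left, so the stable choices form a compact set. Maximize $S^\nu+\delta\sum k_j^\nu$ over it. Some nonempty set is tight, since otherwise we could increase $k_1$.

Suppose a proper nonempty set $J$ is tight. Each of its pieces is stable, since otherwise refining that piece would increase $V$. The list obtained by replacing each piece with its sum is also stable. Adding the inductive inequalities for these shorter lists proves the claim.

It remains to exclude that the full set is the only nonempty tight set. In that case all $k_j$ are positive. Choose two of them, $k_a\ge k_b$, and vary them according to

$$(\log k_a)'=\frac1{S+k_a},\qquad(\log k_b)'=-\frac1{S+k_b}.$$

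This preserves $Sk_ak_b$, and hence preserves stability for a short time. For $\alpha\in[\frac12,1]$, the function $k^\alpha/(S+k)$ is strictly increasing on $(0,S)$. Therefore both $S$ and $\sum k_j^\nu$ strictly increase, a contradiction. ∎

**Lemma 2.** *Let $K,\sigma>0$ with $\sigma^\nu\le\delta$. Given any $k_1,\dots,k_d\ge0$, set $w_{j-1}=K+\sigma k_j$ and $w_d=\tau:=Kd^{1/\nu}$. There is a set $J$ with $V(J)\ge1/(4\tau)$ and $k_j\ge K/3$ for all $j\in J$.*

*Proof.* Adding $j$ to a set multiplies $V$ by

$$\frac1\beta\Big(\frac{k_j}{L}+\frac{k_j}{L'}+\frac{k_j^2}{LL'}\Big),$$

where $L,L'\ge K$ are the sums of the resulting pieces on either side. This is less than one when $k_j<K/3$, so no maximizing set contains such an index.

The factor also increases as the set grows. Thus $\log V$ is supermodular on subsets of $\{j:k_j>0\}$, and maximizing sets are closed under intersection.

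Write $V^*(k)=\max_JV(J)$, with the weights recomputed from $k$. Among vectors $0\le k'\le k$ satisfying $V^*(k')\le V^*(k)$, choose one of least sum. If its list were unstable, some $j$ would belong to every maximizing set. Slightly decreasing $k'_j$ would decrease $V^*$, contradicting minimality.

The list for $k'$ is therefore stable. Lemma 1 and $(K+\sigma k'_j)^\nu\le K^\nu+\delta(k'_j)^\nu$ give $S^\nu\le2\tau^\nu$. Hence $V^*(k)\ge1/S\ge1/(4\tau)$. ∎

#### Exploiting one checkpoint

Let $\operatorname{ramp}(u)=\min(1,\max(0,u))$. A *ridge* is a field $a\operatorname{ramp}(\langle a,z\rangle+\text{const})$, with normal $a$. It is the gradient of a nonnegative one-sided Huber function. The ridge is *off* when its argument is nonpositive, and then that function vanishes.

**Lemma 3.** *For every sufficiently small $\epsilon>0$, there are $\iota>0$ and $K_0\ge1$ with the following property. Take any finite sequence of nonnegative steps with sum $s$, followed by a step $b\ge K_0$. There are a sum of ridges $\Gamma$ on $\mathbb R^4$ with $\sum\|a\|^2\le4$, a point $z_0$, and numbers*

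$$0<D\le(1+\epsilon)s+3\epsilon b+K_0,\qquad E\ge(1-\epsilon)b,$$

*such that descent along $\Gamma$ from $z_0$ satisfies:*

1. *All ridges are off at $z_0-\xi e_1$ for $D\le\xi\le(1+\iota)D$.*
2. *Before the last step, coordinate 4 increases monotonically to $0$, by at most $\iota E$ in total. The last step raises it to $E$.*
3. *Coordinate 1 is nonincreasing and falls by at most $D$ in total.*
4. *At the final point, all ridges are off. They stay off if coordinate 4 is replaced by any nonnegative number.*

*Proof.* Constants in $O_\epsilon(1)$ may depend on $\epsilon$, but not on the steps. First assume $s\ge K_1$, where $K_1=K_1(\epsilon)$ will be large. Choose the initial gradient $g$ and an auxiliary vector $q$ as follows.

| Case | $g$ | $q$ |
|---|---|---|
| I: $s\ge\epsilon^2b$ | $(1,-\epsilon,0,0)$ | $(\epsilon^4,0,\epsilon,0)$ |
| II: $s<\epsilon^2b$ | $(\epsilon,-1,0,0)$ | $(\epsilon-\epsilon^2,0,\epsilon,0)$ |

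Put $u=q-(1-\epsilon)g$. In both cases,

$$\langle g,q\rangle>0,\qquad\langle u,q\rangle>0,\qquad u_1\le0,$$

$$\xi_0:=-\frac{\langle u,g\rangle}{\|u\|}=1+O(\epsilon^2),\qquad\xi_*:=\xi_0-\|u\|=\epsilon+O(\epsilon^2)>0.$$

*The ridges.* For a large integer $m$, take the spiral points

$$(\xi_j,y_j)=\xi_0(\cos\theta)^{2j}(\cos j\theta,\sin j\theta),\qquad0\le j\le m,$$

where $\theta\in(0,\pi/(2m))$ is chosen so that $\xi_m=\xi_*$. The $\xi_j$ decrease. For large $m$ the $y_j$ increase, since $\cot(m\theta)\ge\xi_*/\xi_0$. Also $y_m\to(\xi_0^2-\xi_*^2)^{1/2}$. Fix such an $m=m(\epsilon)$ with $y_m\ge1-\epsilon$.

Define

$$a_j=(\xi_{j-1}-\xi_j)\frac u{\|u\|}-(y_j-y_{j-1})e_4.$$

These vectors have nonnegative mutual inner products and sum to $u-y_me_4$. Moreover, $\langle a_j,g\rangle<0$ and

$$\langle a_j,g+a_1+\dots+a_j\rangle=\xi_0^2(\cos\theta)^{4j-1}(\cos\theta-1)<0. \tag{11}$$

Set

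$$\Gamma(z)=g\operatorname{ramp}(1-\epsilon+\langle g,z\rangle)+\sum_{j=1}^ma_j\operatorname{ramp}(1+\langle a_j,z\rangle).$$

The squared normals sum to at most $\|g\|^2+\|u\|^2+y_m^2\le4$, and $\Gamma(0)=q-y_me_4$.

*The trajectory.* We construct it backward, so that it reaches $0$ just before the step $b$. Temporarily clip the coefficient of $g$ to $[1-\epsilon,1]$. The field is continuous and bounded, so Brouwer's theorem gives a solution of each backward equation $z_t=z_{t+1}+h_t\Gamma(z_t)$.

Let $R_t$ be the sum of the steps remaining from $z_t$, excluding $b$. The clipped field always satisfies $\langle g,\Gamma\rangle\ge\langle g,q\rangle$. Hence $\langle g,z_t\rangle\ge R_t\langle g,q\rangle$. The clipping is therefore inactive, and the coefficient of $g$ is $1$ once $R_t$ exceeds a constant depending on $\epsilon$.

Now induct downward on $j$. Suppose that, whenever $R_t\ge C$, this coefficient is $1$ and all ridges with index greater than $j$ are off. At those times, (11) and the nonnegative inner products give $\langle a_j,\Gamma(z_t)\rangle\le-c'$, with $c'=c'(\epsilon)>0$. The steps at the other times have total sum at most $C$. Consequently, for $R_t\ge C$,

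$$\langle a_j,z_t\rangle\le O_\epsilon(C)-c'(R_t-C).$$

Ridge $j$ is thus off once $R_t$ exceeds a larger constant.

It follows that $\Gamma(z_t)=g$ except during steps of total sum $O_\epsilon(1)$. In particular, $z_0=sg+O_\epsilon(1)$. Coordinate 4 increases monotonically by $O_\epsilon(1)$ before the last step. Property 2 holds with $E=by_m$ when $K_0$ is large enough.

The first three coordinates of the final point are those of $-bq$. Each normal has positive inner product with $q$ and nonpositive fourth coordinate. This proves property 4 for large $K_0$.

*Case I.* Put $D=(1+\epsilon^2)(1+\iota)s$. The vector $g-(1+\epsilon^2)e_1$ has inner product $0$ with $g$ and $-\epsilon^6$ with $u$. Choose $\iota\le\epsilon/2$ sufficiently small. Then $g-(\xi/s)e_1$ has uniformly negative inner product with every normal for $D\le\xi\le(1+\iota)D$. Property 1 follows for large $K_1$.

Along the trajectory, $\Gamma_1\in[q_1,g_1]$. Thus coordinate 1 decreases by at most $s+\epsilon^4b\le D$, which gives property 3.

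*Case II.* Put $D=2s/\epsilon+\epsilon b\le3\epsilon b$. The ridges with normals $a_j$ ignore coordinate 1 and are off at $z_0$. For $\xi\ge D$, the remaining ridge has argument at most $(1+\epsilon^2)s-2s+O_\epsilon(1)<0$. Coordinate 1 decreases by at most $\epsilon(s+b)\le D$.

*Short intervals.* If $s<K_1$, use the single ridge $a\operatorname{ramp}(1+\langle a,z\rangle)$ with $a=\epsilon e_1-e_4$. Take

$$z_0=sa,\qquad D=(1+2s)/\epsilon+\epsilon b,\qquad E=b.$$

The gradient equals $a$ at every step, and all four properties follow for large $K_0$.

The constants are chosen in the order $m,\iota,K_1,K_0$. ∎

#### Chaining the checkpoints

Choose $\nu$ with $1/\nu\le p+\varepsilon$. Take $\epsilon$ small enough for Lemma 3 and so that

$$\sigma:=6\epsilon\le1,\qquad\sigma^\nu\le\delta,\qquad(1+\epsilon)/(1-\epsilon)\le\beta.$$

Put $h_j=\eta_j/16$, $k_j=h_j/(1+\sigma)$ and $K=3K_0$. Let $J$ be given by Lemma 2.

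For the $i$-th checkpoint in $J$, apply Lemma 3 to that step and the steps since the preceding checkpoint. Call the resulting numbers $D_i,E_i$. If the checkpoint has index $j$, the piece of the list preceding it has sum $m_{i-1}\ge s+\sigma k_j+K$. Therefore

$$\frac{E_i}{D_i}\ge\frac{k_j}{\beta m_{i-1}}. \tag{12}$$

Let $s_f$ be the sum of the steps after the last checkpoint, or of all steps if $J$ is empty. For these, add a final one-dimensional field $\operatorname{ramp}(z)$, with $z_0=D=2s_f+1$.

Identify coordinate 4 of each field with coordinate 1 of the next, keeping all other coordinates distinct. Replace field $i$ by a translate of $v_i\Gamma_i(\cdot/v_i)$, where

$$v_1D_1=1,\qquad v_{i+1}D_{i+1}=v_iE_i.$$

Choose the translations so that local coordinate 4 of field $i$ is zero when local coordinate 1 of field $i+1$ equals that of its point $z_0-D_{i+1}e_1$. Checkpoint $i$ then delivers field $i+1$ to its prescribed starting point. Initialize field 1, and coordinates 2–4 of every later four-dimensional field, at their prescribed starting values.

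By induction, each field acts alone during its assigned interval. Properties 1 and 2 keep later fields off, and properties 3 and 4 keep earlier fields off.

Let $\varphi\ge0$ be the sum of the ridge potentials, and call the global trajectory $z^{(t)}$. All ridges are off at $z_*=z^{(0)}-e_1$. Thus $\varphi(z_*)=0$ and $\|z^{(0)}-z_*\|=1$.

By (12) and Lemma 2,

$$\Pi:=\prod_i\frac{E_i}{D_i}\ge V(J)\,m_{|J|}\ge\frac{s_f+\tau}{4\tau}.$$

The final field has scale $\Pi/(2s_f+1)$ and ends at local position $s_f+1$. Hence

$$\varphi(z^{(d)})=\frac{\Pi^2}{4s_f+2}\ge\frac1{64\tau}. \tag{13}$$

Each coordinate belongs to at most two fields, so the normals satisfy $\sum aa^T\preceq8I$.

#### Embedding in a Lasso

We use the classical correspondence between the Lasso and Huber regression. Let $U$ have orthonormal columns, and let the rows of $A$ be an orthonormal basis of their orthogonal complement. Given $x^\circ$, set $y=Ax^\circ$ and $z=U^T(x-x^\circ)$.

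Then $Tx=s_\lambda(x^\circ+Uz)$. Scalar overshoot therefore acts on $z$ as gradient descent, with steps $\eta_t$, on

$$\Phi(z)=\min_{x'}\ \tfrac12\|x'-x^\circ-Uz\|^2+\lambda\|x'\|_1,\qquad\nabla\Phi(z)=U^T\operatorname{clip}_{[-\lambda,\lambda]}(x^\circ+Uz).$$

Taking $x'=x$ shows that $F(x)\ge\Phi(z)$.

Each ridge of $\varphi$ has the form $va\operatorname{ramp}(\ell(z)/v)$, where $\ell$ is affine with gradient $a$. Represent it by $\lfloor v^2/(64\lambda^2)\rfloor$ pairs of rows of $U$, each equal to $2\lambda a^T/v$. In each pair, choose the entries of $x^\circ$ as follows.

- The first entry of $x^\circ+Uz$ equals $\lambda(2\ell(z)/v-1)$.
- The second exceeds $\lambda$ on a fixed open ball containing $z_*$ and the trajectory.

On that ball, one pair contributes $4\lambda^2/v^2$ times the ridge to $\nabla\Phi$.

The outer products of these rows sum to at most $\frac18\sum aa^T\preceq I$. Write the deficit as $\sum_lw_lw_l^T$, and add two rows $w_l^T/\sqrt2$ for each $l$. Give them offsets that saturate the clipping with opposite signs on the ball. Their contributions cancel, and now $U^TU=I$.

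On the ball, $\Phi-\Phi(z_*)$ is the sum of the original ridge potentials, with weights tending to $1/16$ as $\lambda\to0$. In particular, $\nabla\Phi(z_*)=0$. Thus $x_*=s_\lambda(x^\circ+Uz_*)$ satisfies $U^T(x_*-x^\circ)=z_*$, is fixed by $T$, and has $F(x_*)=\Phi(z_*)$.

Start from $x^{(0)}=x_*+Ue_1$, at distance one from $x_*$. As $\lambda\to0$, the finite trajectory in $z$ converges to the one in (13). For small $\lambda>0$,

$$F(x^{(d)})-F_*\ge\frac1{2048\,\tau}\ge\frac{d^{-p-\varepsilon}}{2048K}.$$

The constant $K$ depends only on $\varepsilon$. ∎

### 5.4 Proof of Theorem 4

We use Theorem 1.1 of Jeong & Hong (2026) in the following form. There is an absolute $c_1>0$ such that, for all real steps $h_1,\dots,h_d$, some finite-dimensional convex $\varphi$ with $1$-Lipschitz gradient has a minimizer $z_*\ne0$ for which gradient descent from $0$ gives

$$\varphi(z_d)-\varphi(z_*)\ge c_1d^{-p}\|z_*\|^2.$$

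We may take the dimension to be $d+1$: restrict to the span of $z_*$ and the $d$ gradients used, and add unused coordinates if necessary.

Tverberg's theorem (1966) states that at least $(k-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $k$ classes whose convex hulls meet. Apply it with $k=d+1$ to the $n$ points $(o_i^{(1)},\dots,o_i^{(d)})$. Let $(h_1,\dots,h_d)$ be a common point of the hulls.

For each class, form a vector in $\mathbb R^n$ from the square roots of its convex weights. These vectors are the columns of a matrix $U$ satisfying

$$U^TU=I,\qquad U^T\operatorname{diag}(o^{(t)})U=h_tI.$$

Take the function $\varphi$ above for these steps. For the loss $\varphi(U^Tx)$ and $\lambda=0$, the vectors $U^Tx^{(t)}$ are exactly its gradient descent iterates. The lower bound follows with minimizer $Uz_*$.

Finally, use

$$f(x)=(1-\alpha)\varphi(U^Tx)+\tfrac\alpha2\|x-Uz_*\|^2.$$

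Choose first $\alpha>0$ and then $\lambda>0$ sufficiently small. The minimizer of $F$ is unique and arbitrarily close to $Uz_*$. The $d$ iterates depend continuously on both parameters, so the bound persists with $c=c_1/2$. ∎
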